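\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\hbg}{\hat{\boldsymbol{g}}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{A Short Convergence Proof for Parameter-Free\\ Locally Differentially Private Subgradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

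\begin{document}
\maketitle

\begin{abstract}
We revisit convex risk minimization from subgradients sanitized for $\eps$-local differential privacy ($\eps$-LDP).
\citet{JO19a} showed that their algorithm BANCO attains the rate of optimally tuned SGD, up to a logarithmic factor, with no learning rate.
Their analysis rests on a two-regime estimate of the Fenchel conjugate of a truncated Gaussian integral.
We give a short, self-contained proof of the same guarantee for the same algorithm, in which one application of Jensen's inequality replaces both this estimate and the duality argument that calls for it.
The resulting bound has explicit constants and holds for every $\eps>0$.
\end{abstract}

\section{Introduction}

This paper concerns the minimization over $\R^d$ of a convex risk $R(\bw)=\E_{\bx\sim\rho_X}[\ell(\bw,\bx)]$ by a learner who sees only one noisy subgradient from each of $T$ individuals.
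With Laplace noise calibrated for $\eps$-LDP, stochastic subgradient descent (SGD) comes within $O(\frac{d}{\eps}\|\bw^\star\|/\sqrt T)$ of the risk of a competitor $\bw^\star$, provided that its learning rate is set using $\|\bw^\star\|$.
That norm is unknown, and searching for it costs privacy.
The Betting Algorithm for Noisy COins (BANCO) of \citet{JO19a} needs no such search and loses only a logarithmic factor.

The proof of this result is sketched by \citet{JO19a} and carried out in a companion paper \citep{JO19b}.
It bounds the expected wealth of a gambler from below by the expectation of the potential
\[
\frac1{2a}\int_{-a}^{a}\exp(\beta S-\beta^2B)\diff\beta ,
\]
where $S$ is a sum of $T$ noisy coin outcomes and $B$ is proportional to $T$.
A duality theorem then bounds the regret by the Fenchel conjugate of the potential, which has to be estimated.
The difficulty is that $S$ is unbounded, so the peak $\beta=S/(2B)$ of the integrand can fall outside $[-a,a]$.
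Accordingly, the estimate is a maximum of two expressions, only one of which appears in the final rate \citep[Theorems 3 and 4]{JO19b}.

Our proof avoids this part of the analysis through two observations.
First, Jensen's inequality replaces $S$ by its mean $\mu$.
The mean involves only the true subgradients, which are bounded, and so $h=\mu/(2B)$ \emph{never exceeds $a$}.
Second, when $\mu>0$, the same application of Jensen's inequality can also average over $\beta\in[0,h]$.
It then bounds the expected potential from below by $\frac{\mu}{4aB}e^{\mu^2/(6B)}$.
This is to be compared with the competitor's gain $\|\bw^\star\|\mu$, so \emph{the factor $\mu$ cancels} and the rate follows on taking logarithms.
There is no Gaussian integral to estimate, no second regime, and no transcendental equation to solve.

We also handle the noise differently.
Its moment generating function is the ratio of the volumes of an ellipsoid and a ball, and this identity replaces the Bessel and Erlang estimates behind \citet[Lemma 7]{JO19b}.
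Section~\ref{sec:setting} gives the setting and the identity, Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:future} lists two open directions.
The proof invokes no result from the papers cited here.

\medskip\noindent\textbf{Related work.}~~
The closest earlier proof is that of \citet{JO19b}, and we keep its routine parts, which we reprove in a few lines each.
They are the one-step inequality for the potential, the separation of magnitude from direction \citep{CO18}, the analysis of projected gradient descent with adaptive steps \citep{Z03,OP18}, and online-to-batch conversion \citep{CCG04}.
Potentials of this form were studied for prediction with expert advice by \citet{KvE15}.
They already use Jensen's inequality to move an average over experts into the exponent, and they restrict the integral to a neighborhood of the best learning rate.
Jensen's inequality on a subinterval is also an instance of the usual change-of-measure bound for mixtures.
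What we add is the joint use over the noise and $\beta$, on an interval for which the truncation is irrelevant and the prefactor cancels.

For symmetric noise of unknown distribution, \citet{vdH19} gives a related algorithm, whose analysis also goes through the conjugate of a mixture potential.
A later variant of that calculation uses the Lambert function \citep{vdHHvE21}.
\citet{ZC22} and \citet{LGW26} obtain high-probability guarantees for different algorithms that clip the gradients.

\section{Problem Definition and Preliminaries}
\label{sec:setting}

We fix the model and record the two elementary facts that the proof needs. All norms are Euclidean.

\paragraph{Assumptions.}
The loss $\ell(\bw,\bx)$ is convex in $\bw\in\R^d$, its subgradients in $\bw$ have norm at most $1$, and $R$ is finite.
In round $t$ the learner chooses $\bw_t$, a fresh sample $\bx_t\sim\rho_X$ is drawn, and its owner computes a \emph{negative} subgradient $\bg_t\in-\partial\ell(\bw_t,\bx_t)$.

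\paragraph{Locally private subgradients.}
The learner receives only $\hbg_t=\bg_t+\bxi_t$, where $\bxi_t$ is drawn independently with density proportional to $\exp(-\frac\eps2\|\bz\|)$ \citep{SCS13,SCS15}.
Changing $\bx_t$ moves $\bg_t$ by at most $2$, so it changes the conditional density of $\hbg_t$ by a factor of at most $e^\eps$.
This is the $\eps$-LDP property.
We write $\E_t$ for the expectation over $\bxi_t$ given everything before it, including $\bx_t$ and $\bg_t$.

\begin{lemma}
\label{lem:noise}
The noise satisfies $\E\bxi_t=\boldsymbol 0$ and $\E\|\bxi_t\|^2=4d(d+1)/\eps^2$. For $\|\bth\|\le\eps/4$,
\[
\E e^{\la\bth,\bxi_t\ra}=\left(1-\frac{4\|\bth\|^2}{\eps^2}\right)^{-(d+1)/2}\le\exp\left(\frac{3(d+1)\|\bth\|^2}{\eps^2}\right).
\]
\end{lemma}

The formula is classical, being the real counterpart of the Fourier transform of $e^{-\|\bz\|}$.
We derive it by the volume computation that normalizes the $K$-norm mechanism of \citet{HT10}.

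\begin{proof}
The noise is symmetric and its norm has density proportional to $s^{d-1}e^{-\eps s/2}$, which gives the two moments.
Let $c=2\|\bth\|/\eps\le\frac12$.
After a rotation and a rescaling, $\E e^{\la\bth,\bxi_t\ra}=I(c)/I(0)$, where
\[
I(c)=\int_{\R^d}e^{-(\|\bz\|-cz_1)}\diff\bz=\int_0^\infty e^{-s}\vol(sK_c)\diff s=d!\,\vol(K_c),
\qquad K_c=\{\bz:\|\bz\|\le1+cz_1\}.
\]
Squaring shows that $K_c$ is the ellipsoid $(1-c^2)\big(z_1-\frac{c}{1-c^2}\big)^2+\sum_{i>1}z_i^2\le\frac1{1-c^2}$.
One semi-axis is $(1-c^2)^{-1}$ and the other $d-1$ are $(1-c^2)^{-1/2}$, so $I(c)/I(0)=(1-c^2)^{-(d+1)/2}$.
The inequality follows from $(1-c^2)^{-1}\le1+\frac32c^2\le e^{3c^2/2}$.
\end{proof}

\paragraph{A scalar inequality.}
BANCO uses the constant $k_1=0.6838$, which is chosen so that
\begin{equation}
\label{eq:prod}
e^{y-y^2}\le1+y\qquad\text{for all }y\ge-k_1 .
\end{equation}
Indeed, $f(y)=\ln(1+y)-y+y^2$ has derivative $y(1+2y)/(1+y)$, so its minimum on $[-k_1,\infty)$ is attained at $0$ or at $-k_1$.
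We have $f(0)=0$ and $f(-k_1)=1.15138244-1.151380\ldots>0$.

\section{Parameter-free Stochastic Optimization with Laplace Noise}
\label{sec:main}

Algorithm~\ref{alg:banco} is BANCO.
Its iterate is the product of a scalar $m_t$, obtained by betting, and a vector $\bq_t$ in the unit ball, obtained by projected gradient steps.

\begin{algorithm}[ht]
\caption{BANCO \citep{JO19a}, with $a=\min(k_1,\eps/4)$ and $V=1+9d^2/\eps^2$}
\label{alg:banco}
\begin{algorithmic}[1]
\STATE $\bw_1=\bq_1=\boldsymbol 0$
\FOR{$t=1$ \TO $T$}
\STATE Query $\bw_t$ and observe $\hbg_t$
\STATE $S_t=\sum_{s=1}^t\la\hbg_s,\bq_s\ra$ and $H_t=\big(\sum_{s=1}^t\|\hbg_s\|^2\big)^{1/2}$
\STATE $m_{t+1}=\frac1{2a}\int_{-a}^a\beta\exp(\beta S_t-\beta^2Vt)\diff\beta$
\STATE $\bq_{t+1}=$ the projection of $\bq_t+\hbg_t/H_t$ onto the unit ball
\STATE $\bw_{t+1}=m_{t+1}\bq_{t+1}$
\ENDFOR
\STATE Output $\bar\bw_T=\frac1T\sum_{t=1}^T\bw_t$
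\end{algorithmic}
\end{algorithm}

In the notation of \citet{JO19a,JO19b}, $V=G^2+\sigma^2/2$ and $a=\min(k_1/G,1/b)$.
Here $G=1$, and the sub-exponential parameters of the noise are $\sigma^2=18d^2/\eps^2$ and $1/b=\eps/4$.\footnote{\citet{JO19a} print $b=\eps/4$. This must be read as $1/b=\eps/4$, since their tail condition requires a finite moment generating function for $\|\bth\|\le1/b$, and that function is infinite for $\|\bth\|>\eps/2$.}
The pseudocode of \citet{JO19a} subtracts $\hbg_t/H_t$ where line 6 adds it.
That convention negates $\bq_t$, $S_t$ and $m_t$, so it produces exactly the same iterates $\bw_t$.

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, run Algorithm~\ref{alg:banco} as stated, or with any other $V\ge1+3(d+1)/\eps^2$.
For all $\eps>0$, $T\ge1$ and $\bw^\star\in\R^d$,
\begin{equation}
\label{eq:explicit}
\E R(\bar\bw_T)-R(\bw^\star)\le\frac1T+\frac{\|\bw^\star\|}{\sqrt T}\left(3\sqrt{1+\frac{4d(d+1)}{\eps^2}}+\sqrt{6V\ln\big(1+4aVT\|\bw^\star\|\big)}\right).
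\end{equation}
In particular, for $\eps=O(d)$, the algorithm as stated guarantees
\begin{equation}
\label{eq:rate}
\E R(\bar\bw_T)-R(\bw^\star)\le O\left(\frac{d\|\bw^\star\|}{\eps\sqrt T}\sqrt{\ln\left(1+\frac{d^2\|\bw^\star\|T}{\eps^2}\right)}+\frac1T\right).
\end{equation}
\end{theorem}

The bound \eqref{eq:rate} is the main theorem of \citet{JO19a}.
The condition $\eps=O(d)$ is implicit there, since \eqref{eq:rate} cannot hold with a uniform constant without it.
To see this, take $T=1$ and $\ell(\bw,\bx)=\|\bw-\bw^\star\|$ with $\|\bw^\star\|=(\eps/d)^2$.
The left side is then $(\eps/d)^2$ and the right side is $O(\eps/d+1)$.

The freedom in $V$ costs nothing in the proof.
For $d\ge2$ it covers the choice in which $\sigma^2$ is the second moment $4d(d+1)/\eps^2$.
It also gives a small improvement: with the least admissible $V$ and $\eps\le\sqrt d$, the logarithmic term in \eqref{eq:explicit} has a coefficient of order $\sqrt d/\eps$ instead of $d/\eps$.

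\subsection{Proof}

Write $\bw^\star=r\bv$ with $r\ge0$ and $\|\bv\|=1$. Set $S_0=H_0=0$ and
\[
Z_t(\beta)=\exp(\beta S_t-\beta^2Vt),\qquad F_t=\frac1{2a}\int_{-a}^aZ_t(\beta)\diff\beta,\qquad\mu=\E S_T .
\]
By convexity, and because $\bx_t$ is independent of $\bw_t$,
\begin{equation}
\label{eq:linear}
T\big(\E R(\bar\bw_T)-R(\bw^\star)\big)
\le\E\sum_{t=1}^T\big(\ell(\bw_t,\bx_t)-\ell(\bw^\star,\bx_t)\big)
\le r\E\sum_{t=1}^T\la\bg_t,\bv\ra-\E\sum_{t=1}^T\la\bg_t,\bw_t\ra .
\end{equation}
We bound the last two sums in turn, checking along the way that $\bw_t$ is integrable.

\paragraph{The direction.}
Let $D_t=\|\bq_t-\bv\|^2\le4$, and note that $H_t>0$ almost surely for $t\ge1$.
Projection does not increase the distance to $\bv$, so $D_{t+1}\le\|\bq_t+\hbg_t/H_t-\bv\|^2$.
Expanding the square gives
\[
2\la\hbg_t,\bv-\bq_t\ra\le H_t(D_t-D_{t+1})+\frac{H_t^2-H_{t-1}^2}{H_t}\le H_{t-1}D_t-H_tD_{t+1}+6(H_t-H_{t-1}),
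\]
where the second step uses $D_t\le4$ and $H_t+H_{t-1}\le2H_t$.
The right side telescopes, so $\sum_t\la\hbg_t,\bv\ra\le S_T+3H_T$.
Taking expectations, and using $\E H_T\le(\E H_T^2)^{1/2}$ and Lemma~\ref{lem:noise}, we get
\begin{equation}
\label{eq:direction}
\E\sum_{t=1}^T\la\bg_t,\bv\ra\le\mu+3\sqrt{T\big(1+4d(d+1)/\eps^2\big)} .
\end{equation}

\paragraph{The magnitude.}
Fix $|\beta|\le a$ and let $y=\beta\la\bg_t,\bq_t\ra$, so that $|y|\le|\beta|\le k_1$.
Lemma~\ref{lem:noise} with $\bth=\beta\bq_t$, the assumption on $V$, and \eqref{eq:prod} give
\[
\E_tZ_t(\beta)=Z_{t-1}(\beta)\,e^{y-\beta^2V}\E_te^{\la\beta\bq_t,\bxi_t\ra}\le Z_{t-1}(\beta)\,e^{y-\beta^2}\le Z_{t-1}(\beta)\big(1+\beta\la\bg_t,\bq_t\ra\big).
\]
Since $\bw_t=\big(\frac1{2a}\int_{-a}^a\beta Z_{t-1}(\beta)\diff\beta\big)\bq_t$, averaging over $\beta$ yields $\E_tF_t\le F_{t-1}+\la\bg_t,\bw_t\ra$.
As $F_0=1$ and $\|\bw_t\|\le aF_{t-1}$, induction shows that every $F_t$ and $\bw_t$ is integrable.
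Summing over $t$,
\begin{equation}
\label{eq:magnitude}
\E\sum_{t=1}^T\la\bg_t,\bw_t\ra\ge\E F_T-1 .
\end{equation}

\paragraph{The Jensen step.}
In view of \eqref{eq:linear}, \eqref{eq:direction} and \eqref{eq:magnitude}, the bound \eqref{eq:explicit} follows once we show that
\begin{equation}
\label{eq:key}
r\mu-\E F_T\le r\sqrt{6VT\ln(1+4aVTr)} .
\end{equation}
We may assume that $r\mu>\E F_T$, and hence that $\mu>0$.
The noise is centered, so $\mu=\E\sum_t\la\bg_t,\bq_t\ra\le T$.
Also, $V\ge1+\eps^{-2}\ge\max(1,2/\eps)$.
Therefore
\[
h:=\frac{\mu}{2VT}\le\frac1{2V}\le\min\left(\frac12,\frac\eps4\right)\le a .
\]
Keep only the part $[0,h]$ of the integral defining $F_T$, and apply Jensen's inequality jointly over $S_T$ and an independent uniform $\beta\in[0,h]$:
\[
r\mu>\E F_T\ge\frac h{2a}\,\E\left[\frac1h\int_0^he^{\beta S_T-\beta^2VT}\diff\beta\right]
\ge\frac h{2a}\exp\left(\frac{h\mu}2-\frac{h^2VT}3\right)
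=\frac{\mu}{4aVT}\exp\left(\frac{\mu^2}{6VT}\right).
\]
Canceling $\mu$ and taking logarithms gives $\mu^2<6VT\ln(4aVTr)$.
Since $F_T\ge0$, this proves \eqref{eq:key}, and with it \eqref{eq:explicit}.

\paragraph{The rate.}
Let $\kappa=d/\eps=\Omega(1)$ and $\lambda=\kappa^2rT$, so that $V=O(\kappa^2)$ and $4aVTr=O(\lambda)$.
Because $\ln(1+C\lambda)\le C\ln(1+\lambda)$ for $C\ge1$, the bound \eqref{eq:explicit} is
\[
O\left(\frac1T+\frac{\kappa r}{\sqrt T}+\frac{\kappa r}{\sqrt T}\sqrt{\ln(1+\lambda)}\right).
\]
If $\lambda\ge1$, the last term absorbs the middle one.
If $\lambda<1$, the middle term equals $\lambda/(\kappa T^{3/2})=O(1/T)$.
This proves \eqref{eq:rate}. \qed

\section{Future Work}
\label{sec:future}

The argument suggests two questions.
First, it uses only the mean of $S_T$, so it says nothing about deviations of the excess risk.
A comparably short route to high-probability bounds such as those of \citet{ZC22} would be useful.
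Second, the Jensen step exploits the uniform prior on $\beta$, under which the mass of $[0,h]$ is proportional to $\mu$.
We do not know whether priors that put more weight near zero, which \citet{KvE15} use to reduce the logarithmic dependence on $T$, admit an equally direct analysis.

\end{document}
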